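# Combining Differential Privacy and Byzantine Resilience Takes Large Batches or One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning algorithms that ensure both differential privacy (DP) and Byzantine resilience (BR) have been observed to need large batches. The supporting theory concerns worst-case attacks and leaves open whether such attacks can be carried out. We show that the answer is decided by the existence of one-way functions. Consider learning the labels of $d$ points in the parameter-server architecture, with polynomially many workers holding $b$ samples each. Fix any privacy budget and any positive fraction of Byzantine workers below $1/2$. For $b=o(\sqrt{d/\ln d})$, we prove that *an efficient private protocol can beat random guessing under polynomial-time attacks if and only if one-way functions exist*. Batches of order $\sqrt d$ need no assumption, and $b=1$ suffices for DP or BR alone. The necessity proof covers every privacy mechanism, every aggregation rule and any number of rounds, even when privacy is only computational. A similar dichotomy governs smooth non-convex optimization: one-way functions make the error floor independent of the privacy budget, and without them this is impossible.

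## 1 Introduction

In the parameter-server architecture, many workers help a server train a model on data that the server never sees. Two things can go wrong. The server may study the messages to learn about a worker's data, and some workers may send false messages. The usual remedies are differential privacy [10] and Byzantine resilience [11]. The first asks each worker to randomize its messages, while the second asks the server to discount messages that are wrong.

Guerraoui et al. [1] studied the two together in distributed SGD. Their convergence guarantee has an error floor that grows with the privacy noise. They also found that the batch size, which matters little under either requirement alone, becomes decisive under both. In closing, they noted that the theory of BR concerns attacks that may not be realizable. They asked for stronger attacks, and for privacy mechanisms better suited to BR. Both requests lead to one question: ***Can some private protocol withstand every realizable attack without large batches?***

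We take "realizable" to mean polynomial time. We show that the question is then equivalent to the existence of one-way functions (OWFs), the basic assumption of cryptography. We make three contributions.

**1. An efficient attack on every private protocol.** We construct (in Section 3.2) an attack that makes the server's entire view almost independent of the labels it is trying to learn. The Byzantine workers are chosen at random, never communicate, and see only their own conversations with the server. The attack applies to arbitrary interactive protocols, and it runs in polynomial time unless OWFs exist. This is our main technical result.

**2. An exact characterization.** Conversely, we show (in Section 3.1) that any OWF gives a private protocol in which Byzantine workers can do no more than poison their data. The two directions combine (in Section 3.3) as follows.

**Theorem (Informal).** *Fix a privacy budget and a positive fraction of Byzantine workers below $1/2$. Consider learning the labels of $d$ points with $b$ samples per worker.*

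- *If $b=o(\sqrt{d/\ln d})$, an efficient private protocol can beat random guessing under efficient attacks if and only if OWFs exist.*
- *If $b\ge c\sqrt d$ for a large constant $c$, such a protocol exists unconditionally.*
- *If either DP or BR is dropped, $b=1$ suffices unconditionally.*

Hence no choice of noise, clipping, momentum or aggregation rule removes the need for large batches in general, unless the resulting protocol yields a one-way function.

**3. From batch sizes to error floors.** We return (in Section 3.4) to the smooth non-convex objectives of [1]. With OWFs, the floor on the squared gradient norm is at most $\frac{f}{n-2f}\cdot\frac{\upsilon^2}{b}$ at every privacy level. Here $f$ of the $n$ workers are Byzantine and $\upsilon^2$ is the gradient variance. Without OWFs, there are problems on which the floor is larger by a factor of order $1/\epsilon$, where $\epsilon$ is the privacy budget.

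### Closely related prior works

The $\sqrt d$ batch size appears in [2] as a requirement for one sufficient condition for BR, the variance-to-norm condition. Cheu, Smith and Ullman [4] proved a $\sqrt d$ barrier for all non-interactive protocols with one sample per user (see also [5]), and concluded that some cryptography is needed. Biswas and Cormode [6] showed that their notion of verifiable DP cannot be secure against unbounded parties on both sides. These are information-theoretic impossibility results. They give no efficient attack on general protocols and do not identify which hardness assumption is needed.

On the positive side, randomized response has long been known to be certifiable with cryptographic tools [7, 8, 9]. To our knowledge, no earlier work derives a cryptographic primitive from the accuracy of a private and resilient learner. Appendix A discusses further work and the origin of our techniques.

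## 2 Problem Setting and Background

Everything is indexed by $d$, which is both the problem size and the security parameter. A protocol is *efficient* if it runs in time polynomial in $d$. Attacks, tests and inverters are *efficient* if they are randomized circuits of polynomial size. A function is *negligible* if it is $d^{-\omega(1)}$. The parameters $n,b,\epsilon,\phi$ below are rational and efficiently computable. Algorithms may draw uniform integers from any range; simulating this with fair coins adds only exponentially small errors.

There are $n$ workers and one server. Each honest worker $i$ holds a batch $B_i$ of $b$ independent points from a common source $P$. All parties have independent private coins, and workers talk only to the server.

A protocol is synchronous and otherwise arbitrary. It may use many rounds, keep state, and relay messages through the server. After padding, the conversation with each worker consists of $T$ bits sent on a fixed schedule, and every program is defined for all incoming bits. The server's *view* $V$ consists of its coins and all conversations. It determines the output.

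Our main task is the following.

**Definition 1 (Classification).** For $s\in\{\pm1\}^d$, let $P_s$ be uniform on the dataset $\{(j,s_j):j\in[d]\}$. The server outputs $\hat s\in\{\pm1\}^d$. Its error is the fraction of indices $j$ with $\hat s_j\neq s_j$.

Lower bounds for this task extend to any model that can fit arbitrary labels on $d$ given points, such as linear classifiers in $\mathbb R^d$. In Section 3.4 we also minimize $Q(\theta)=\mathbb E_{x\sim P}\,q(\theta,x)$ under the following assumption.

**Assumption 1 (Bounded norm, bounded variance, smoothness).** The parameter $\theta$ has at most $d$ coordinates, data points have polynomial length, and $\nabla q$ is efficiently computable. There are constants $C,\upsilon,L$ such that $\|\nabla q\|\le C$, $Q(0)-\inf Q\le C$, $\nabla Q$ is $L$-Lipschitz, and $\mathbb E_{x\sim P}\|\nabla q(\theta,x)-\nabla Q(\theta)\|^2\le\upsilon^2$ for all $\theta$.

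**Threat model.** The server is honest-but-curious, and at most $f=\phi n$ workers are Byzantine. In contrast with [1], the batch size and the privacy budget refer to a worker's whole participation rather than to one step.

### 2.1 Differential Privacy

**Definition 2 ([10, 12]).** Consider two fault-free runs whose inputs differ in one point of one batch, with views $V$ and $V'$. A protocol is *statistically $\epsilon$-private* if there is a negligible $\delta$ such that, for all such runs and all tests $A$,
$$\mathbb P[A(V)=1]\le e^\epsilon\,\mathbb P[A(V')=1]+\delta .$$
It is *computationally $\epsilon$-private* if, for every polynomial size bound, some negligible $\delta$ makes this hold for all tests of that size.

### 2.2 Byzantine Resilience

**Definition 3.** An *attack* chooses at most $f$ workers before the run and sends arbitrary messages in their name. It may depend on the source, and it sees every message as soon as it is sent. It is *local* if the chosen set is uniform given its size, and each Byzantine worker uses independent coins and sees only its own conversation.

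The *error of a protocol against a class of attacks* is the supremum of $\limsup_{d\to\infty}\mathbb E[\text{error}]$ over sequences of sources and attacks in the class. Random guessing has error $1/2$. The *floor* is defined in the same way from $\mathbb E\|\nabla Q(\hat\theta)\|^2$, where $\hat\theta$ is the output and the sources satisfy Assumption 1.

### 2.3 One-Way Functions

An OWF is a polynomial-time function that no efficient inverter can invert, on a random input, with non-negligible probability. OWFs yield *commitments*, which let a worker fix a value now and reveal it later. A commitment *hides* the value until it is opened and *binds* the worker to it. Either property can be made to hold against unbounded parties (Lemma 2).

## 3 Combining Differential Privacy and Byzantine Resilience with Small Batches

Algorithm 1 estimates a distribution on $\mathbb Z_K$. As in [7], a worker prepares a table of possible reports and the server picks one. Random audits force the table to be well formed.

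A worker still learns its report first, and could bias the estimate by refusing to open unfavourable ones. We therefore split the privacy budget over $n$ weak reports and expel a worker at its first refusal. One report then carries only about $1/\sqrt n$ of the influence of a full-strength report. Below, $e_z$ is the $z$-th basis vector.

> **Algorithm 1: Audited randomized response**
>
> **Setup.** Honest worker $i$ holds $x_i\in\mathbb Z_K$. Let $\Lambda=\lceil\log_2d\rceil^2$, $k=\lceil3\sqrt{n\Lambda}/\epsilon\rceil$ and $N=kK+1$. A *table with pivot $r$* is a vector $u\in\mathbb Z_K^N$ in which $r$ appears $k+1$ times and every other element appears $k$ times.
>
> The server makes $n$ passes. In each pass it holds one *session* with every worker not yet expelled, one worker at a time:
>
> 1. The worker draws a uniform pivot $r$ and a uniform table $u$ with that pivot. It commits to each entry separately.
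> 2. The server chooses one of two options with a fair coin.
>    - *Audit.* The worker opens all entries, and the server checks that they form a table.
>    - *Report.* The worker sends $c=x_i-r$. The server then draws a uniform $\ell\in[N]$, and the worker opens $u_\ell$. The server records $Y=2(Ne_{u_\ell+c}-k\mathbf 1)$.
> 3. A worker that does not answer, or fails a check, is expelled. A session without a completed report has $Y=0$.
>
> **Output.** Let $\hat P=n^{-2}\sum Y$. Return a probability vector $\hat F$ closest in $\ell_1$ to $\hat P+(1-\langle\mathbf 1,\hat P\rangle)e_0$.

### 3.1 Privacy and Resilience Guarantees

**Theorem 1.** *Suppose that OWFs exist. Let $\epsilon\le1$, and let $n$, $K$ and $1/\epsilon$ be polynomially bounded. With statistically hiding commitments, Algorithm 1 is statistically $\epsilon$-private for any change of one $x_i$. If the honest inputs are independent with law $P$, then for every efficient attack there is a random probability vector $W$ such that, for large $d$,*
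$$\mathbb E\big\|\hat F-(1-\phi)P-\phi W\big\|_1\le\frac{200\,K^{3/2}}{\epsilon}\sqrt{\frac\Lambda n}.\tag{1}$$
*With statistically binding commitments, the algorithm is computationally $\epsilon$-private and (1) holds for every attack.*

Thus the server recovers what it would see without privacy if a fraction $\phi$ of the inputs were poisoned.

### 3.2 A Realizable Attack on Every Private Protocol

Fix an efficient protocol. Let $s$ be an efficiently samplable secret, from which the source $P_s$ can be sampled efficiently. A *decoy* is a worker that follows the protocol on a batch drawn from a fixed, efficiently samplable distribution, independently of everything else. We compare two laws of $(s,V)$:

- $\mu$, when all workers are decoys;
- $\nu^i$, when worker $i$ is honest with source $P_s$ and all others are decoys.

Under $\mu$, the view is independent of $s$. If worker $i$ is Byzantine with probability $p$, we want it to look like a decoy on average. It should therefore produce the law $(\mu-(1-p)\nu^i)/p$. This is only a signed measure, and we measure its negative part by
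$$\Delta_i=\sum_{s,v}\big((1-p)\nu^i(s,v)-\mu(s,v)\big)_+ .$$

Even when $\Delta_i=0$, the worker must generate a *difference* of two distributions, online and efficiently. It does so one bit at a time. For a prefix $h$ of its conversation, write $\mu(s,h)$ and $\nu^i(s,h)$ for the marginal probabilities. For a next bit $a$, set
$$w_a(s,h)=\frac{\mu(s,ha)-(1-p)\,\nu^i(s,ha)}{\tfrac12\mu(s,h)+\tfrac12\nu^i(s,h)} .\tag{2}$$

These weights are conditional expectations in an experiment that involves no attack. Toss a fair coin and simulate $\mu$ or $\nu^i$ accordingly. If the bit after $h$ is $a$, let $Z_a=2$ in the first case and $Z_a=-2(1-p)$ in the second. Otherwise let $Z_a=0$. Then
$$w_a(s,h)=\mathbb E[Z_a\mid s,h].\tag{3}$$
If OWFs do not exist, such conditional expectations can be estimated efficiently (Lemma 5).

> **Algorithm 2: Camouflage attack**
>
> Mark each worker independently with probability $p$. If at most $f$ are marked, they become Byzantine. Otherwise nobody does.
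>
> When Byzantine worker $i$ must send a bit after the prefix $h$, it computes estimates $\hat w_0,\hat w_1$ of (2) with fresh coins. It sends $a$ with probability proportional to $(\hat w_a)_+$, or a uniform bit if both positive parts vanish.

**Proposition 1.** *Suppose that $\mathbb E|\hat w_a-w_a|\le\zeta$ when $(s,h)$ is drawn from $(\mu+\nu^i)/2$, for every $i$, $a$ and prefix length. Then the law of $(s,V)$ under Algorithm 2 is at total variation distance at most*
$$\frac p\phi+T\sum_{i=1}^n(2\zeta+\Delta_i)$$
*from $\mu$.*

The estimates need to be accurate only on average over fault-free runs, although the attack uses them on its own conversations. Their errors add up over rounds and workers instead of compounding. Finally, privacy forces each $\Delta_i$ to be tiny when batches are small, which gives the next theorem.

**Theorem 2.** *Consider an efficient protocol for classification. Suppose that $1/\epsilon$ is polynomially bounded and that*
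$$b\,(e^\epsilon-1)=o\Big(\phi\sqrt{d/\ln d}\Big).$$

1. *If the protocol is computationally $\epsilon$-private and OWFs do not exist, its error against efficient local attacks is at least $1/2$.*
2. *If it is statistically $\epsilon$-private, its error against unrestricted local attacks is at least $1/2$, whether or not OWFs exist.*

### 3.3 Equivalence with One-Way Functions

We can now state our main result.

**Theorem 3.** *Fix $\epsilon>0$ and $\phi\in(0,1/2)$, and let $1\le b=o(\sqrt{d/\ln d})$. For classification, the following are equivalent.*

- *(a) OWFs exist.*
- *(b) Some efficient, computationally $\epsilon$-private protocol has error below $1/2$ against efficient local attacks.*
- *(c) Some efficient, statistically $\epsilon$-private protocol has error at most $\frac{\phi}{2(1-\phi)}$ against all efficient attacks.*
- *(d) Some efficient, computationally $\epsilon$-private protocol has error at most $\frac{\phi}{2(1-\phi)}$ against all attacks.*

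**Remark 1.** Statement (a) involves none of the parameters. Hence a protocol that reaches 51% accuracy with $\epsilon=10$, $\phi=0.01$ and $b=\lceil d^{0.49}\rceil$ implies protocols as in (c) for $b=1$, every $\epsilon$ and every $\phi<1/2$.

The condition on $b$ is sharp up to the logarithm, and cryptography is needed only when both requirements are present.

**Proposition 2.** *Fix $\epsilon\in(0,1]$ and $\phi<1/2$. Efficient one-round protocols achieve the following unconditionally.*

1. *For $b\le d$: statistical $\epsilon$-privacy and expected error $O(d/(\epsilon b)^2)+o(1)$ under every attack, with a constant depending only on $\phi$.*
2. *For $b=1$ and no Byzantine workers: statistical $\epsilon$-privacy and error $0$.*
3. *For $b=1$ and no privacy: error at most $\frac{\phi}{2(1-\phi)}$ against all attacks.*

### 3.4 The Interplay between DP and BR in the Error Floor

The floor in [1] is the sum of a variance term and a privacy term. The same two tools decide whether the floor must depend on privacy at all.

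**Theorem 4.** *Fix $\epsilon\in(0,1]$, $\phi\in(0,1/2)$ and $b\ge1$.*

1. *If OWFs exist, then for every loss as in Assumption 1, some efficient, statistically $\epsilon$-private protocol has floor at most*
$$\frac{\phi}{1-2\phi}\cdot\frac{\upsilon^2}{b}$$
*against efficient attacks.*
2. *If OWFs do not exist and $b\ge1/\epsilon$, there is a convex loss in one variable, with constants $C,\upsilon,L>0$, on which every efficient, computationally $\epsilon$-private protocol has floor at least*
$$\frac{\phi}{96\,\epsilon}\cdot\frac{\upsilon^2}{b}$$
*against efficient local attacks.*

For $\epsilon<(1-2\phi)/96$ and $b\ge1/\epsilon$, the guarantee in part 1 is therefore also equivalent to the existence of OWFs.

**Remark 2.** Our protocols establish feasibility only. They use large polynomial numbers of workers and rounds, which we have not optimized. Our lower bounds rely on the absence of private links between workers. With such links and $f<n/3$, secure computation needs no hardness assumption [26].

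## 4 Conclusion & Open problems

We have determined when private learning with small batches can survive realizable Byzantine attacks. If OWFs do not exist, one efficient attack defeats every protocol. If they do, a suitable privacy mechanism reduces Byzantine behaviour to data poisoning. Two problems remain.

1. *A theoretical problem:* Close the gap of $\sqrt{\ln d}$ between Theorem 3 and Proposition 2.
2. *A practical problem:* Algorithm 1 uses many passes to limit the effect of refusals. It would be useful to know whether OWFs alone allow a constant number of rounds, and how few workers suffice.

## Appendix A: Related Work

**Combining privacy and BR.** Allouah et al. [3] give matching bounds for strongly convex losses with heterogeneous data. The faulty workers in their lower bound merely hold different data, so cryptography does not affect it. Our honest workers share one source. Recent work studies convergence under weaker assumptions [23] and generalization [24]. Ng et al. [22] show that the costs of privacy and contamination separate in homogeneous mean estimation when contamination happens before randomization. Our results identify the assumption needed to confine an attacker to that kind of contamination.

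**Robustness and computational hardness.** Garg et al. [25] show that hardness can help against adversarial examples, and ask whether such robustness implies OWFs. Theorem 3 answers the analogous question for Byzantine attacks on private training.

**Origin of the techniques.** Hiding one distribution inside a contamination of another is classical in Huber's model [21], and random data sources are used for manipulation attacks in [4]. Attacking a protocol by inverting its transcripts goes back to [13] and is central to work on coin flipping [14]. Our bound on $\Delta_i$ adapts the max-information argument of [19] to computational privacy. Lemma 6 is a standard fact in the spirit of [27]. Algorithm 1 combines the tables of [7] with cut-and-choose audits and the repetition used against aborts in coin flipping [18]. Dropout attacks on verifiable local privacy are studied in [9]. The new ingredients are the online attack of Proposition 1 and its use to obtain the equivalences.

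## Appendix B: Proofs omitted from the main paper

### B.1 Technical background

We use four published results.

**Lemma 1 ([13]).** *Suppose that OWFs do not exist. Let $g(1^d,r)$ be computable in polynomial time, with $r$ a uniform string of polynomial length. For every inverse polynomial $\beta$, there is an efficient inverter $I$ such that, for infinitely many $d$, the pairs $(r,g(1^d,r))$ and $(I(g(1^d,r)),g(1^d,r))$ are at total variation distance at most $\beta$.*

**Lemma 2.** *Suppose that OWFs exist. There are efficient commitment schemes with an interactive commit phase and a one-message opening, which is checked deterministically against the commit transcript. Honest openings are always accepted, and the following hold.*

- *Hiding: an efficient test distinguishes the receiver's views for two committed values with only negligible advantage.*
- *Binding: an efficient sender produces accepted openings to two different values with only negligible probability.*

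*In one scheme, hiding holds for all tests [15]. In another, binding holds for all senders [16, 17].*

**Lemma 3 ([10, Theorem 3.20]).** *The composition of $n$ mechanisms that are each $(\epsilon_0,0)$-DP is $\big(\epsilon_0\sqrt{2n\Lambda}+n\epsilon_0(e^{\epsilon_0}-1),\,e^{-\Lambda}\big)$-DP for every $\Lambda>0$.*

**Lemma 4 ([20]).** *For every $\phi<1/2$, there are a constant $c_\phi$ and a polynomial-time algorithm with the following guarantee. It is given $\sigma$ and $n$ vectors, of which an unknown subset of size at least $(1-\phi)n$ has empirical covariance at most $\sigma^2I$. It returns a point within $c_\phi\sigma$ of the mean of that subset.*

We also need two elementary lemmas. An *experiment* is a polynomial-time sampler of a pair $(U,Z)$ with $Z\in[-2,2]$.

**Lemma 5.** *Suppose that OWFs do not exist. Take polynomially many experiments, generated by one algorithm from their index, and an inverse polynomial $\zeta$. There are efficient predictors $\hat Z$ such that, for infinitely many $d$, every experiment satisfies $\mathbb E\big|\hat Z(U)-\mathbb E[Z\mid U]\big|\le\zeta$.*

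*Proof.* Pad the number $J$ of experiments to a power of two. Apply Lemma 1 to the map $(j,r)\mapsto(j,U_j(r))$. For each $j$, the inverter samples the conditional law of $r$ given $U_j$ with average total variation error at most $J\beta$. Call it $M$ times and average the resulting values of $Z_j$. The mean absolute error is at most $4J\beta+2/\sqrt M$. This is at most $\zeta$ for suitable polynomials $1/\beta$ and $M$. ∎

**Lemma 6.** *Consider fault-free runs of an $\epsilon$-private protocol in which the batches other than $B_i$ have a fixed law, independent of $B_i$. Let $P$ and $P'$ be at total variation distance $t$, and let $\epsilon'=bt(e^\epsilon-1)$. Every test covered by Definition 2 satisfies*
$$e^{-\epsilon'}\,\mathbb P_{B_i\sim P^b}[A(V)=1]\le\mathbb P_{B_i\sim P'^b}[A(V)=1]+b\delta .$$

*Proof.* Change the law of one point of $B_i$ at a time. Let $g(x)$ be the acceptance probability when that point equals $x$. Privacy gives $\max g\le e^\epsilon\min g+\delta$. Therefore
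$$\mathbb E_Pg\le\mathbb E_{P'}g+t(\max g-\min g)\le\big(1+t(e^\epsilon-1)\big)\mathbb E_{P'}g+\delta .$$
Applying this $b$ times proves the claim. ∎

### B.2 Proof of Theorem 1

**Privacy.** The honest server's choices of option and index can be drawn in advance. Replace every commitment that worker $i$ will never open by a commitment to $0$. By hiding and a hybrid argument, this changes the acceptance probability of any relevant test negligibly.

In the modified run, audited sessions do not depend on $x_i$. In a report session, let $z=u_\ell+c=x_i+(u_\ell-r)$. The difference $u_\ell-r$ is independent of $r$. Hence $c$ is uniform and independent of $z$, and the session can be simulated from $z$ alone.

The value $z$ equals $x_i$ with probability $(k+1)/N$, and each other element with probability $k/N$. It is therefore $(\ln(1+1/k),0)$-DP. By Lemma 3, the modified view is private with $\delta=e^{-\Lambda}$ and budget at most
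$$\frac{\sqrt{2n\Lambda}}k+\frac n{k^2}\le\frac{\sqrt2}3\epsilon+\frac{\epsilon^2}9\le\epsilon .$$
Since $e^{-\Lambda}$ is negligible, the privacy claims follow.

**Resilience.** Fix the attack's coins. At the end of the commit phase of a session, the worker's reply to each possible choice of the server is determined. Call the session *sound* if the worker would pass an audit.

A sound session thus has a table $u$, a pivot $r$, and an offset $c$ that the worker would send. We take $c=0$ if it would send none. Set $X=e_{r+c}$. Set $\tilde Y=2(Ne_{u_\ell+c}-k\mathbf 1)$ if the server chooses a report with index $\ell$, whether or not the worker completes it, and $\tilde Y=0$ after an audit. In unsound or skipped sessions, set $X=\tilde Y=0$.

Since $\sum_\ell e_{u_\ell+c}=k\mathbf 1+e_{r+c}$, the conditional mean of $\tilde Y$ is $X$. Its conditional second moment is at most $2\big((N-k)^2+(K-1)k^2\big)\le2N^2$. The $n^2$ vectors $\tilde Y-X$ are martingale differences, so
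$$\mathbb E\Big\|n^{-2}\sum(\tilde Y-X)\Big\|_1\le\sqrt{2K}\,N/n.\tag{4}$$

Say that a *conflict* occurs if, in some sound session, the worker would validly open some entry to different values in the audit and in a report. A sender can guess the session and the entry, play that commitment against an outside receiver, and compute both replies. The honest inputs can be hardwired into this sender. By binding, conflicts have negligible probability, uniformly over attacks of a given polynomial size. With statistical binding, this holds for all attacks.

Without a conflict, $Y\ne\tilde Y$ only in an unsound session, or in a sound session that ends in expulsion. In both cases one of the two vectors is zero, so $\|Y-\tilde Y\|_1\le4N$. An unsound session ends in expulsion with conditional probability at least $1/2$, and there are at most $n$ expulsions. The expected number of sessions of these two kinds is thus at most $2n$. Hence
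$$\mathbb E\Big\|n^{-2}\sum(Y-\tilde Y)\Big\|_1\le8N/n+d^{-\omega(1)}.\tag{5}$$

Every session of an honest worker is sound, with $X=e_{x_i}$. Let $f'\le\phi n$ be the number of Byzantine workers. The honest part of $n^{-2}\sum X$ is within expected $\ell_1$ distance $\sqrt{K/n}$ of $(1-f'/n)P$. The Byzantine part is nonnegative and has mass at most $f'/n$. Combining this with (4), (5) and $N\le5K\sqrt{n\Lambda}/\epsilon$ gives, for large $d$,
$$\hat P=(1-\phi)P+W_0+\mathcal E,\qquad W_0\ge0,\quad\|W_0\|_1\le\phi,\quad\mathbb E\|\mathcal E\|_1\le\frac{50K^{3/2}}\epsilon\sqrt{\frac\Lambda n}.$$

Define $W$ by $\phi W=W_0+(\phi-\|W_0\|_1)e_0$, and let $F=(1-\phi)P+\phi W$. The vector $\hat P+(1-\langle\mathbf 1,\hat P\rangle)e_0$ is within $2\|\mathcal E\|_1$ of the probability vector $F$. Hence $\|\hat F-F\|_1\le4\|\mathcal E\|_1$, which proves (1). ∎

### B.3 Proof of Proposition 1

By Markov's inequality, more than $f$ workers are marked with probability at most $p/\phi$. At this cost in total variation, we may assume that all marked workers are Byzantine.

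**Reduction to one worker.** Let $h$ be a prefix of the conversation of worker $i$. Let $H^i_s(h)$ be the probability that an honest worker sends the worker's bits of $h$ when it receives the server's bits of $h$. Define $D^i(h)$ for a decoy and $G^i_s(h)$ for a Byzantine worker in the same way.

Given $s$, the workers use independent randomness and see only their own conversations. The probability of $(s,v)$ is therefore a product of one factor per worker and a factor that does not depend on their strategies. Let $h_i$ be the full conversation of worker $i$. Its factor is $D^i(h_i)$ under $\mu$, and $(1-p)H^i_s(h_i)+pG^i_s(h_i)$ under the attack.

On the support of $\mu$, let $\rho_i$ be the ratio of the second factor to the first. The distance to be bounded equals
$$\mathbb E_\mu\Big(1-\prod_i\rho_i\Big)_+\le\mathbb E_\mu\Big[1-\prod_i\min(1,\rho_i)\Big]\le\sum_i\mathbb E_\mu(1-\rho_i)_+.\tag{6}$$
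Let $\gamma^i$ be the law obtained when worker $i$ is Byzantine and all others are decoys. The $i$-th term of the last sum is the total variation distance between the laws of $(s,h_i)$ under $\mu$ and under $(1-p)\nu^i+p\gamma^i$.

**One worker.** Fix $i$ and drop it from the notation. A subscript $t$ denotes the law of $(s,h)$ for the prefix $h$ of length $t$. Set
$$\lambda_t=\mu_t-(1-p)\nu_t,\qquad m_t=\tfrac12(\mu_t+\nu_t),\qquad E_t=\|p\gamma_t-\lambda_t\|_1 .$$
Then $E_0=0$, and the $i$-th term of (6) is $E_T/2$.

Suppose first that bit $t+1$ is sent by the server. Each of $\mu_t,\nu_t,\gamma_t$ is the worker's factor times a common factor $S(s,h)$. The worker's factors do not change at this step, and $S(s,h0)+S(s,h1)=S(s,h)$. Hence $E_{t+1}=E_t$.

Suppose now that the worker sends this bit. Let $\pi_a$ be the probability of sending $a$ given the estimates. Then $\gamma_{t+1}(s,ha)=\gamma_t(s,h)\,\mathbb E\pi_a$, where the expectation is over the estimator's coins. If $m_t(s,h)>0$, then by (2),
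$$\lambda_{t+1}(s,ha)=m_t(s,h)\,w_a,\qquad\lambda_t(s,h)=m_t(s,h)\,(w_0+w_1).$$
If $m_t(s,h)=0$, both left-hand sides vanish. Adding and subtracting $\lambda_t(s,h)\,\mathbb E\pi_a$ therefore gives
$$E_{t+1}\le E_t+\sum_{s,h}m_t(s,h)\;\mathbb E\sum_a\big|(w_0+w_1)\pi_a-w_a\big| .$$

By construction, $\big((\hat w_0)_++(\hat w_1)_+\big)\pi_a=(\hat w_a)_+$, also when both positive parts vanish. Consequently,
$$\sum_a\big|(w_0+w_1)\pi_a-w_a\big|\le2\sum_a\big|(\hat w_a)_+-w_a\big|\le2\sum_a\big(|\hat w_a-w_a|+(-w_a)_+\big).$$
Moreover, $\sum_{s,h,a}m_t(s,h)(-w_a)_+$ is the negative mass of $\lambda_{t+1}$. This is at most $\Delta_i$, because taking a marginal cannot increase negative mass.

Thus $E_{t+1}\le E_t+4\zeta+2\Delta_i$. It follows that $E_T/2\le T(2\zeta+\Delta_i)$, and (6) completes the proof. ∎

### B.4 Proof of Theorem 2

Let $s$ be uniform. A decoy draws its own uniform labelling $s'$ and then a batch from $P_{s'}^b$. Set
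$$\epsilon'=\frac{b(e^\epsilon-1)}d,\qquad\tau=\frac{\epsilon'\sqrt{d\ln d}}\phi .$$
By hypothesis, $\tau\to0$ and $1/\epsilon'$ is polynomially bounded. Choose an efficiently computable $p\in[\phi\sqrt\tau/2,\phi\sqrt\tau]$ and an inverse polynomial $\zeta\le\epsilon'/(d^2nT)$.

For each worker $i$ and each $j\in[d]$, define
$$\beta_j=\mathbb E_{\nu^i}[s_j\mid s_1,\dots,s_{j-1},V].$$
For part 1, apply Lemma 5 once, to all these conditional expectations together with those in (3). We obtain efficient predictors $\hat\beta_j$ and $\hat w_a$, all with error at most $\zeta$ on one infinite set of values of $d$. We restrict attention to that set. For part 2, we use the exact values as predictors.

Fix $i$. In the next two steps, probabilities are taken under $\nu^i$.

**The view says little about each label.** Let $A$ be the indicator of $\hat\beta_j>2\epsilon'$. For fixed $s_1,\dots,s_{j-1}$, this is a test on $V$ covered by the privacy assumption. Flipping $s_j$ moves $P_s$ by $1/d$ in total variation. Apply Lemma 6 and average over the other labels:
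$$e^{-\epsilon'}\,\mathbb P[A=1,s_j=1]\le\mathbb P[A=1,s_j=-1]+b\delta .$$
It follows that
$$\mathbb E[A\beta_j]=\mathbb E[As_j]\le\epsilon'\,\mathbb EA+b\delta .$$
On the other hand, $\mathbb E[A\beta_j]\ge2\epsilon'\,\mathbb EA-\zeta$. Hence $\mathbb EA\le(b\delta+\zeta)/\epsilon'$.

If $\beta_j>3\epsilon'$, then either $A=1$ or $|\hat\beta_j-\beta_j|>\epsilon'$. Using Markov's inequality, the symmetric argument for $-\beta_j$, and a union bound, we get
$$\mathbb P\big[\exists j:\ |\beta_j|>3\epsilon'\big]\le2d\,(b\delta+2\zeta)/\epsilon'.\tag{7}$$

**The view says little about the whole labelling.** The law of $V$ is the same under $\nu^i$ and $\mu$, since a decoy is an honest worker with a uniform labelling. By the chain rule,
$$\frac{\nu^i(s,v)}{\mu(s,v)}=2^d\,\nu^i(s\mid v)=\prod_{j=1}^d(1+s_j\beta_j)\le\exp\Big(\sum_js_j\beta_j\Big).$$
Since $1/(1-p)\ge e^p$, this gives
$$\Delta_i\le\mathbb P\big[(1-p)\nu^i(s,V)>\mu(s,V)\big]\le\mathbb P\Big[\sum_js_j\beta_j>p\Big].$$

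Let $\bar\beta_j=\beta_j$ if $|\beta_j|\le3\epsilon'$, and $\bar\beta_j=0$ otherwise. Then
$$\sum_js_j\bar\beta_j=\sum_j\bar\beta_j(s_j-\beta_j)+\sum_j\bar\beta_j^2 .$$
The last sum is at most $9d\epsilon'^2=9\tau^2\phi^2/\ln d$, which is at most $p/2$ for large $d$. The first sum on the right is a martingale for the filtration generated by $V,s_1,s_2,\dots$. Its increments lie in predictable intervals of length at most $6\epsilon'$. By the Azuma–Hoeffding inequality, it exceeds $p/2$ with probability at most
$$\exp\Big(-\frac{p^2}{72\,d\,\epsilon'^2}\Big)\le d^{-1/(288\tau)} .$$
Together with (7), this yields
$$\Delta_i\le d^{-1/(288\tau)}+2d\,(b\delta+2\zeta)/\epsilon' .$$

**Conclusion.** Both $d^{-1/(288\tau)}$ and $\delta$ are negligible. By Proposition 1 and the choice of $\zeta$, the attacked law of $(s,V)$ is within $\sqrt\tau+O(1/d)=o(1)$ of $\mu$.

Under $\mu$, the output is independent of $s$, so its expected error is exactly $1/2$. Under the attack, some $s$ therefore has expected error at least $1/2-o(1)$. The attack is local, and in part 1 it is efficient. ∎

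### B.5 Proof of Theorem 3

Each of (c) and (d) implies (b), since $\phi/(2(1-\phi))<1/2$. Theorem 2 shows that (b) implies (a).

Assume (a). Run Algorithm 1 with budget $\min(\epsilon,1)$, $K=2d$ and $n=d^4$, where $x_i$ encodes the first point of $B_i$. By Theorem 1,
$$\hat F=(1-\phi)P_s+\phi W+\mathcal E,\qquad\mathbb E\|\mathcal E\|_1=O(d^{-1/2}\ln d).$$
Let $\omega=d^{-1/4}$. Call a pair $(j,y)$ *plausible* if $\hat F(j,y)\ge(1-\phi-\omega)/d$. If exactly one label is plausible for $j$, the server outputs it. Otherwise it tosses a coin.

At most $d\|\mathcal E\|_1/\omega$ true pairs are implausible. At most $d(\phi+\|\mathcal E\|_1)/(1-\phi-\omega)$ false pairs are plausible. The expected error is therefore at most
$$\frac{\mathbb E\|\mathcal E\|_1}\omega+\frac{\phi+\mathbb E\|\mathcal E\|_1}{2(1-\phi-\omega)}=\frac\phi{2(1-\phi)}+o(1).$$
The two commitment schemes give (c) and (d), respectively. ∎

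### B.6 Proof of Proposition 2

Take $n=d^4$ throughout.

**1.** Let $v_j\in\{-1,0,1\}$ be the sign of the sum of the labels attached to $j$ in the worker's batch. The worker sends $M\in\{\pm1\}^d$, with independent coordinates of means $\epsilon v_j/5$. One point affects at most two values $v_j$. The likelihood ratio is thus at most $\big(\frac{1+\epsilon/5}{1-\epsilon/5}\big)^2\le e^\epsilon$.

Under $P_s$, we have $\mathbb EM=\kappa s$, where
$$\kappa=\frac\epsilon5\big(1-(1-1/d)^b\big)\ge\frac{\epsilon b}{10d}.$$
For a unit vector $u$, replacing a point of index $j$ by one of index $j'$ changes $\langle u,v\rangle$ by at most $|u_j|+|u_{j'}|$. The Efron–Stein inequality gives $\operatorname{Var}\langle u,v\rangle\le2b/d\le2$. By the law of total variance, $\operatorname{Cov}(M)\preceq2I$.

Apply Chebyshev's inequality to the honest messages, using the Frobenius norm for second moments. With probability $1-o(1)$, their empirical mean is within $1$ of $\kappa s$ and their empirical covariance is at most $3I$. Lemma 4 then returns a vector within $O(1)$ of $\kappa s$, and the server outputs its signs. Each wrong sign contributes at least $\kappa^2$ to the squared distance. The error is therefore $O(1/(d\kappa^2))=O(d/(\epsilon b)^2)$.

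**2.** Use the same messages and output the signs of their average. Here $\kappa=\epsilon/(5d)$. By Chebyshev's inequality, each sign is wrong with probability at most $1/(n\kappa^2)=o(1)$.

**3.** Each worker sends its point. The empirical distribution has the form $(1-\phi)P_s+\phi W+\mathcal E$ with $\mathbb E\|\mathcal E\|_1\le\sqrt{2d/n}$. Apply the rule of Appendix B.5. ∎

### B.7 Proof of Theorem 4

**1.** We first record a property of trimmed means. For $\psi<1/2$ and a distribution $F$ with quantile function $F^{-1}$, let
$$\mathrm{TM}(F)=\frac1{1-2\psi}\int_\psi^{1-\psi}F^{-1}(u)\,du .$$
Suppose that $F\ge(1-\psi)G$ as measures, where $G$ has mean $m$ and variance $\sigma^2$. Then $F^{-1}(u)\le G^{-1}(u/(1-\psi))$ for $u\le1-\psi$. With $a=\psi/(1-\psi)$, the Cauchy–Schwarz inequality gives
$$\mathrm{TM}(F)-m\le\frac1{1-a}\int_a^1\big(G^{-1}(u)-m\big)\,du\le\sigma\sqrt{\frac a{1-a}}=\sigma\sqrt{\frac\psi{1-2\psi}}.\tag{8}$$
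By symmetry, the same bound holds for $m-\mathrm{TM}(F)$. For distributions on $[-C,C]$, we also have
$$|\mathrm{TM}(F)-\mathrm{TM}(F')|\le\frac1{1-2\psi}\int_0^1|F^{-1}-F'^{-1}|\le\frac{C\,\|F-F'\|_1}{1-2\psi}.\tag{9}$$

The server splits $n=d^{10}$ workers at random into $d^2$ groups of size $d^8$. Let $\psi=\phi+1/d$. By Hoeffding's inequality, every group has a Byzantine fraction at most $\psi$, except with negligible probability.

Starting from $\theta_1=0$, the server performs $d$ steps $\theta_{t+1}=\theta_t-R_t/L$. It uses a fresh group for each coordinate of each $R_t$. The workers of that group compute the corresponding coordinate of their average batch gradient at $\theta_t$. They round it to a uniform grid of $K=d$ points spanning $[-C,C]$ and run Algorithm 1. The server takes $\mathrm{TM}(\hat F)$ as that coordinate of $R_t$.

Each worker takes part in one call, and the query of that call does not depend on its batch. The rest of the run is post-processing, so privacy follows from Theorem 1.

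Conditionally on the past, the honest inputs of a group are independent and identically distributed. Theorem 1 gives $\mathbb E\|\hat F-F\|_1=O(d^{-2})$, where $F$ dominates $1-\psi$ times their law. Rounding changes the mean and the standard deviation by $O(1/d)$. Let $\sigma_j^2$ be the variance of coordinate $j$ of the batch gradient, so that $\sum_j\sigma_j^2\le\upsilon^2/b$. By (8) and (9),
$$|R_{t,j}-\partial_jQ(\theta_t)|\le\sigma_j\sqrt{\frac\psi{1-2\psi}}+\xi_j,\qquad\mathbb E\xi_j^2=O(d^{-2}).$$
Summing over at most $d$ coordinates and using Minkowski's inequality,
$$\mathbb E\|R_t-\nabla Q(\theta_t)\|^2\le\frac\phi{1-2\phi}\cdot\frac{\upsilon^2}b+o(1).$$

Smoothness gives
$$Q(\theta_{t+1})\le Q(\theta_t)-\frac1{2L}\|\nabla Q(\theta_t)\|^2+\frac1{2L}\|R_t-\nabla Q(\theta_t)\|^2 .$$
Let $\hat\theta$ be uniform among $\theta_1,\dots,\theta_d$. Summing over $t$ yields
$$\mathbb E\|\nabla Q(\hat\theta)\|^2\le\frac{2LC}d+\frac\phi{1-2\phi}\cdot\frac{\upsilon^2}b+o(1).$$

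**2.** For $x\in\{0,1\}$, let $q(\theta,x)=g(\theta)-x\theta$, where $g'(\theta)$ is the projection of $\theta$ onto $[-1,1]$. Set $\upsilon^2=\phi/(8b\epsilon)\le1$. Let $P_0$ be the point mass at $0$, and let $P_1$ be Bernoulli with parameter $\upsilon^2$. Both satisfy Assumption 1 with $C=2$ and $L=1$. Their gradients are $g'(\theta)$ and $g'(\theta)-\upsilon^2$.

Use Algorithm 2 with a constant secret, honest source $P_1$, decoy batches from $P_0^b$, and $p=\phi/4$. Fix a worker $i$ and let $m=(\mu+\nu^i)/2$. As in (3), the function $w=(\mu-(1-p)\nu^i)/m$ of the full view is a conditional expectation in an experiment. Apply Lemma 5, with $\zeta=1/(dnT)$, to these functions for all $i$ together with the weights (2). We restrict attention to the resulting infinite set of values of $d$.

Let $A$ be the indicator of $\hat w<0$. Checking the four sign patterns gives $(-w)_+\le-wA+|\hat w-w|$. Hence
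$$\Delta_i=\mathbb E_m(-w)_+\le(1-p)\,\mathbb P_{\nu^i}[A=1]-\mathbb P_\mu[A=1]+\zeta\le b\delta+\zeta .$$
The last step is Lemma 6, since $\epsilon'=b\upsilon^2(e^\epsilon-1)\le p$ and so $1-p\le e^{-\epsilon'}$.

By Proposition 1, the attacked view under $P_1$ is within $1/4+o(1)$ of the fault-free view under $P_0$. Consider the event $g'(\hat\theta)\ge\upsilon^2/2$. For large $d$, either it has probability at least $1/3$ in the fault-free run, or its complement has probability at least $1/3$ in the attacked run. In the corresponding run,
$$\mathbb E|\nabla Q(\hat\theta)|^2\ge\frac13\cdot\frac{\upsilon^4}4=\frac\phi{96\,\epsilon}\cdot\frac{\upsilon^2}b .$$
One of the two cases occurs for infinitely many $d$, which proves the claim. ∎
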